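# Generalized sparsity at the total variation endpoint: Exact recovery from finitely many projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Total variation minimization is observed to reconstruct piecewise constant images from a few tomographic projections, or equivalently from the Fourier transform on a few radial lines. We study when this reconstruction is exact on the plane, without discretization. We first show that every piecewise constant image whose edges are disjoint smooth curves is recovered exactly and stably from finitely many random projections. The edges need not be convex or algebraic. The proof rests on an interpolation theorem: every smooth function on such curves is a sum of smooth ridge functions in finitely many fixed directions. In contrast, an image with a corner or a junction is almost surely not recovered from any finite number of projections. This applies to the Shepp–Logan phantom. Lastly, we determine the sharp number of projections for the null space property on the generalized sparsity model given by total variation. It involves no logarithm and no resolution parameter.

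Keywords – Total variation, sparsity, Radon transform, ridge functions, exact recovery. **Mathematics Subject Classification** – 44A12, 41A30, 49Q20, 94A08.

## 1 Introduction

The *total variation* $\mathrm{TV}(f)$ of $f\in L_1(\mathbb R^2)$ is the total mass of its gradient $Df$ in the Euclidean norm, and $BV$ is the space where it is finite. With $e_\theta=(\cos\theta,\sin\theta)$, the *projection* of $f$ in direction $\theta$ is

$$R_\theta f(t)=\int_{\mathbb R}f(te_\theta+ue_\theta^\perp)\,du. \tag{1}$$

It carries the same information as the Fourier transform $\hat f$ on the line $\mathbb Re_\theta$. Given a finite set $\Theta$ of directions and an unknown image $f_0$, we consider the convex program

$$\underset{f\in BV}{\text{minimize}}\ \ \mathrm{TV}(f)\qquad\text{subject to}\quad R_\theta f=R_\theta f_0,\quad\forall\theta\in\Theta. \tag{2}$$

Candès, Romberg, and Tao [6] observed that a discrete version of (2) with 22 radial lines returns the Shepp–Logan phantom [23] exactly. This experiment motivated compressed sensing, but the theory that followed mostly concerns pixel images and other measurements.

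Junge and Lee [15] studied infinite-dimensional sparsity models of the form $\|f\|_X\le\sqrt s\|f\|_2$, partly in order to reach signals with singularities along curves. Their measurements sample a group orbit at random, and (1) is of this kind for the rotation group. Their Sobolev model concerns one variable and requires an exponent $q>1$, which excludes total variation. They also point out that their results do not give recovery by convex programming. We address recovery at $q=1$ in two variables, for the following images.

**Definition 1.1** (Cartoon)**.** *A cartoon is a compactly supported function $f_0$ that is locally constant outside an edge set $\Gamma$. Here $\Gamma$ is a finite union of compact embedded $C^\infty$ arcs meeting only at endpoints, and $f_0$ jumps across each arc. A point of $\Gamma$ is regular if $\Gamma$ is a $C^\infty$ curve without boundary near it. It is a vertex if at least two arcs leave it, their directions are pairwise distinct, and these directions are not just one opposite pair.*

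Thus vertices include corners, triple junctions, and transversal crossings. Suppose that every edge point is regular or a vertex, and that the directions are drawn at random. Our main result is that, almost surely, finitely many projections suffice for exact recovery **if and only if there is no vertex**. The statements are collected below.

### 1.1 Exact recovery of cartoons with smooth edges

We call $\Gamma$ a *smooth edge set* if it is a finite union of disjoint $C^\infty$ Jordan curves. Let $\mathcal F_\Gamma$ be the space of compactly supported functions that are locally constant outside $\Gamma$. For a sequence of directions $(\theta_j)$, write $\Theta_n=\{\theta_1,\dots,\theta_n\}$.

**Theorem 1.2.** *Let $\theta_1,\theta_2,\dots$ be independent and uniformly distributed. With probability one, the following holds simultaneously for all smooth edge sets $\Gamma$. There is a finite $n$ such that every $f_0\in\mathcal F_\Gamma$ is the unique solution of (2) with $\Theta=\Theta_n$.*

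*If $\Gamma$ contains no arc of a nondegenerate conic, then the conclusion holds for every dense sequence of directions.*

The program (2) is not given $\Gamma$, which ranges over an infinite-dimensional family. The second assertion covers, for example, golden-angle sampling. Recovery is also stable under noise. If only $m$ Fourier samples on the same $n$ lines are used, the error decays faster than every power of $m$ (Corollary 2.4).

The number $n$ must depend on $\Gamma$. Indeed, taking a finite difference along each $e_\theta^\perp$ of the indicator of a small disc produces a cartoon with zero projections. Our proof gives no explicit bound on $n$.

Earlier guarantees for total variation [1, 16, 19, 22] concern pixel images, measured by random matrices or at isolated random frequencies. Sampling along Cartesian lines is analyzed in [5]. Radial lines are treated for finite sums of point masses in [10] and for wavelet-sparse images in [2]. In [2] the number of angles is proportional to the sparsity up to logarithms, so it grows with the resolution when there is an edge. In the continuum, exact recovery from Fourier data is known for edges parallel to the axes [13] and, by a different program, for zero sets of trigonometric polynomials [20]. For general shapes, stable recovery of the edges has been derived under a nondegenerate source condition [9], which assumes that a dual certificate exists. We construct a certificate.

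### 1.2 Interpolation by ridge functions

A certificate for (2) is a sum of ridge functions that equals the signed curvature along $\Gamma$. Approximation does not suffice, and the main step is an exact interpolation.

**Theorem 1.3.** *Under either hypothesis of Theorem 1.2, there is a finite $n$, depending on $\Gamma$ and the sequence, such that every $g\in C^\infty(\Gamma)$ can be written as*

$$g(x)=\sum_{j=1}^n v_j(x\cdot e_{\theta_j}),\qquad x\in\Gamma,$$

*with $v_1,\dots,v_n\in C^\infty(\mathbb R)$.*

For two directions this is the Dirichlet problem for the vibrating string, which is ill-posed in general [4, 14]. Interpolation on points and lines is surveyed in [21]. Theorem 1.3 also implies that every bounded smooth domain is determined among all measurable sets by finitely many projections (Corollary 2.5). In comparison, Gardner and McMullen [12] showed that four suitable projections determine a convex body among convex bodies.

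### 1.3 Failure at corners and junctions

**Theorem 1.4.** *Let $f_0$ be a cartoon with a vertex, and let $\theta_1,\theta_2,\dots$ be independent and uniformly distributed. With probability one, there is no $n$ for which $f_0$ solves (2) with $\Theta=\Theta_n$.*

Some ellipses of the Shepp–Logan phantom cross, so the theorem applies to it. The exactness observed in [6] therefore does not carry over to the continuum for generic directions.

It is known that total variation denoising rounds corners [7]. That fact does not decide (2), where the data are matched exactly and a certificate may be a distribution. We do not settle edge sets whose only singularities are cusps or points of finite smoothness.

### 1.4 Null space property on the total variation sparsity model

The last result is uniform over $BV$. Let $\delta(\Theta)$ be the largest gap between consecutive elements of $\Theta$ in $\mathbb R/\pi\mathbb Z$. We call $h\in BV$ a *ghost* if $R_\theta h=0$ for all $\theta\in\Theta$.

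**Theorem 1.5.** *There are numerical constants $c,C>0$ such that every finite nonempty $\Theta$ satisfies*

$$c\sqrt{\delta(\Theta)}\le\sup_{h\ne0\ \text{ghost}}\frac{\|h\|_2}{\mathrm{TV}(h)}\le C\sqrt{\delta(\Theta)}.$$

Hence order $s$ projections are necessary, and order $s$ equiangular projections are sufficient, to exclude nonzero ghosts from the model $\{h:\mathrm{TV}(h)\le\sqrt s\|h\|_2\}$. Moreover, every solution $f$ of (2) satisfies $\|f-f_0\|_2\le2C\sqrt{\delta(\Theta)}\,\mathrm{TV}(f_0)$. Unlike the classical Sobolev error estimates [18], this bound is scale invariant and requires no bound on the support or the amplitude.

### 1.5 Notation

Directions are elements of $\mathbb R/\pi\mathbb Z$, and $x^\perp$ is the rotation of $x$ by $\pi/2$. We use $\hat f(\xi)=\int f(x)e^{-\mathrm ix\cdot\xi}dx$. Integrals over curves are taken with respect to arc length $\mathcal H^1$. The constants $c,C$ may change between occurrences.

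We use two Fréchet spaces. The first is $H^\infty=\bigcap_kH^k(\mathbb R)$. The second is $C_b^\infty$, the functions on $\mathbb R^2$ that are bounded together with each derivative. Let

$$\mathcal V(\Theta)=\Big\{\sum_{\theta\in\Theta}v_\theta(x\cdot e_\theta):v_\theta\in H^\infty\Big\},\qquad\mathcal V_n=\mathcal V(\Theta_n).$$

These spaces are closed under differentiation. Ghosts are orthogonal to $\mathcal V(\Theta)$, because

$$\int h(x)\,v(x\cdot e_\theta)\,dx=\int R_\theta h(t)\,v(t)\,dt. \tag{3}$$

## 2 Exact recovery of cartoons with smooth edges

In this section we deduce Theorem 1.2 from Theorem 1.3. Throughout, $\Gamma$ is a smooth edge set and $(\theta_j)$ is a dense sequence. From Proposition 2.3 on, we also assume the conclusion of Theorem 1.3.

We begin by showing that discretized filtered backprojection converges uniformly on the whole plane.

**Lemma 2.1.** *Let $F$ be a Schwartz function on $\mathbb R^2$. For every finite nonempty $\Theta$ there is $F_\Theta\in\mathcal V(\Theta)$ such that, for every multi-index $\beta$,*

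$$\|\partial^\beta(F-F_\Theta)\|_\infty\le C(F,\beta)\,\delta(\Theta).$$

*Proof.* Fourier inversion in polar coordinates gives

$$F(x)=\int_0^\pi H(\theta,x\cdot e_\theta)\,d\theta,\qquad H(\theta,t)=\frac1{4\pi^2}\int_{\mathbb R}|r|\hat F(re_\theta)e^{\mathrm irt}dr.$$

The first integrand is $\pi$-periodic in $\theta$. Two integrations by parts on each half-line show that $H$ and each of its derivatives are $O((1+t^2)^{-1})$. Therefore

$$\big|\partial_\theta\,\partial_x^\beta[H(\theta,x\cdot e_\theta)]\big|\le C+C\,\frac{|\partial_\theta(x\cdot e_\theta)|}{1+(x\cdot e_\theta)^2}.$$

The function $\theta\mapsto x\cdot e_\theta$ has at most two monotone pieces on $[0,\pi]$. So the integral of the right-hand side over $[0,\pi]$ is bounded independently of $x$.

Let $F_\Theta$ be the Riemann sum with nodes $\Theta$, each weighted by the gap that follows it. The error of a Riemann sum is at most the largest gap times the variation of the integrand. $\square$

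The next lemma adds exact constraints to the approximation.

**Lemma 2.2.** *Let $\mathcal T$ be a continuous linear map from $(C_b^\infty)^d$ to a Fréchet space. Suppose that $\mathcal T(\mathcal V_n^d)$ has finite codimension for some $n$. Then there is $n_0$ with the following property. For every $F\in(C_c^\infty)^d$ there are $F_n\in\mathcal V_n^d$, $n\ge n_0$, such that $\mathcal TF_n=\mathcal TF$ and $F_n\to F$ in $(C_b^\infty)^d$.*

*Proof.* The spaces $\mathcal T(\mathcal V_n^d)$ increase, so they equal a fixed space $\mathcal Y$ for $n\ge n_0$. This space is the range of a continuous map on the Fréchet space of profiles $(H^\infty)^{dn_0}$, and it has finite codimension. By the open mapping theorem, $\mathcal Y$ is closed and the map is open onto it.

Lemma 2.1 gives $F_{\Theta_n}\to F$. Hence $\mathcal TF\in\mathcal Y$, and $\mathcal T(F-F_{\Theta_n})$ tends to zero in $\mathcal Y$. By openness, it equals $\mathcal TG_n$ for some $G_n\in\mathcal V_{n_0}^d$ with $G_n\to0$. Take $F_n=F_{\Theta_n}+G_n$. $\square$

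Let $\varrho(x)=\min\{1,\operatorname{dist}(x,\Gamma)\}$.

**Proposition 2.3** (Certificate)**.** *Let $\nu$ be a continuous unit normal field on $\Gamma$. For all large $n$ there is $z\in(C_b^\infty)^2$ such that*

$$\operatorname{div}z\in\mathcal V_n,\qquad z=\nu\ \text{ on }\Gamma,\qquad|z|\le1-\varrho^2/4\ \text{ on }\mathbb R^2. \tag{4}$$

*Proof.* Let $d$ be the signed distance to $\Gamma$ with $\nabla d=\nu$ on $\Gamma$. It is smooth on a tube $\{|d|<d_0\}$ with $d_0<1$. Choose $b\in C_c^\infty(-d_0,d_0)$ with $b(0)=1$ and $0\le b(t)\le1-t^2$. Then $b'(0)=0$. Put $z_0=b(d)\nabla d$, extended by zero. We have $z_0=\nu$ on $\Gamma$ and $|z_0|^2\le1-\varrho^2$.

Let $\Gamma_1,\dots,\Gamma_L$ be the components of $\Gamma$, and define

$$\mathcal Tz=\Big(\operatorname{div}z\big|_\Gamma,\ \int_{\Gamma_1}z\cdot\nu,\ \dots,\ \int_{\Gamma_L}z\cdot\nu\Big)\in C^\infty(\Gamma)\times\mathbb R^L.$$

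Near $\Gamma$, every smooth ridge function is the divergence of a field $V(x\cdot e_\theta)e_\theta$ with $V\in C_c^\infty(\mathbb R)$. By Theorem 1.3, $\mathcal T(\mathcal V_n^2)$ therefore has codimension at most $L$ for large $n$. Lemma 2.2 provides $z_n\in\mathcal V_n^2$ with $z_n\to z_0$ and $\mathcal Tz_n=\mathcal Tz_0$.

Next we correct the values on $\Gamma$ by a divergence-free field. The equation $\nabla^\perp p_n=z_0-z_n$ on $\Gamma$ prescribes the tangential and normal derivatives of $p_n$. The tangential derivative has integral zero on each $\Gamma_i$, because the fluxes agree. Let $a_n$ be its primitive with mean zero on each $\Gamma_i$, and let $\tilde a_n$ be the prescribed normal derivative. Extend both to be constant along normals, and set

$$p_n=b(d)\,(a_n+d\,\tilde a_n).$$

Then $p_n$ solves the equation, and $p_n\to0$ in $C_b^\infty$.

Put $z=z_n+\nabla^\perp p_n$ and $y=z-z_0$. On $\Gamma$ we have $y=0$ and $\operatorname{div}y=0$, and hence $\nu\cdot\partial_\nu y=0$. It follows that

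$$|z|^2-|z_0|^2=2z_0\cdot y+|y|^2$$

vanishes on $\Gamma$ together with its gradient. Its $C^2$-norm tends to zero. By Taylor's formula it is at most $\varrho^2/2$ for large $n$. Thus $|z|^2\le1-\varrho^2/2$, which gives (4). $\square$

*Proof of Theorem 1.2.* The ghosts for $\Theta_n$ in the finite-dimensional space $\mathcal F_\Gamma$ form a decreasing sequence of subspaces. Their intersection is trivial, since a continuous Fourier transform that vanishes on a dense set is zero. Choose $n$ so large that $\mathcal F_\Gamma$ contains no nonzero ghost and Proposition 2.3 holds for all $2^L$ choices of $\nu$.

Given $f_0\in\mathcal F_\Gamma$, choose $\nu$ so that $Df_0=J\nu\,\mathcal H^1|_\Gamma$ with $J\ge0$. Then $\int z\cdot dDf_0=\mathrm{TV}(f_0)$. For every $f\in BV$, (4) and integration by parts give

$$\frac14\int\varrho^2\,d|Df|\le\mathrm{TV}(f)-\int z\cdot dDf=\mathrm{TV}(f)-\mathrm{TV}(f_0)+\int(f-f_0)\operatorname{div}z. \tag{5}$$

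If $f$ is feasible in (2), the last integral vanishes by (3). Hence $f_0$ is a minimizer. Any other minimizer $f$ has $Df$ supported on $\Gamma$, so $f\in\mathcal F_\Gamma$. Then $f-f_0$ is a ghost in $\mathcal F_\Gamma$, and $f=f_0$. $\square$

Since the certificate is smooth, the data need only be accurate in a very weak norm. Let $B$ be the open unit disc.

**Corollary 2.4.** *Suppose that $\Gamma\subset B$ and $f_0\in\mathcal F_\Gamma$. Let $n$ be as in the preceding proof, and let $k\ge1$. There is $C=C(f_0,\Gamma,\Theta_n,k)$ such that the following holds for every $f\in BV$ supported in $\overline B$.*

*i) If $\varepsilon\le1$, $\mathrm{TV}(f)\le\mathrm{TV}(f_0)+\varepsilon$, and $\|R_\theta(f-f_0)\|_{H^{-k}}\le\varepsilon$ for all $\theta\in\Theta_n$, then $\|f-f_0\|_1\le C\sqrt\varepsilon$.*

*ii) If $\mathrm{TV}(f)\le\mathrm{TV}(f_0)$ and $\hat f(le_\theta)=\hat f_0(le_\theta)$ for all $\theta\in\Theta_n$ and all integers $|l|\le N$, then $\|f-f_0\|_1\le CN^{-k}$.*

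*Proof.* For i), (3) and (5) give $\int\varrho^2d|Df|\le C\varepsilon$. By Cauchy–Schwarz, $\int\varrho\,d|Df|\le C\sqrt\varepsilon$. Every bounded connected smooth domain $\Omega$ satisfies the weighted Poincaré inequality [3]

$$\inf_{a\in\mathbb R}\|f-a\|_{L_1(\Omega)}\le C_\Omega\int_\Omega\operatorname{dist}(x,\partial\Omega)\,d|Df|.$$

Apply it on each component of $2B\setminus\Gamma$. On the outer component the constant $a$ is $O(\sqrt\varepsilon)$, since $f=0$ outside $\overline B$. We obtain $f_1\in\mathcal F_\Gamma$ with $\|f-f_1\|_1\le C\sqrt\varepsilon$.

As $L_1(\mathbb R)\subset H^{-k}$, the projections of $f_1-f_0$ are $O(\sqrt\varepsilon)$ in $H^{-k}$. The projections are jointly injective on the finite-dimensional space $\mathcal F_\Gamma$, so $\|f_1-f_0\|_1\le C\sqrt\varepsilon$.

For ii), the function $R_\theta(f-f_0)$ is supported in $[-1,1]$. Its Fourier coefficients on $(-\pi,\pi)$ vanish for $|l|\le N$ and are bounded by $\|f-f_0\|_1\le C\,\mathrm{TV}(f_0)$. Hence its $H^{-(2k+1)}$-norm is $O(N^{-2k})$, and i) applies. $\square$

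For binary images one can dispense with total variation. The final step below is the additivity argument of [11].

**Corollary 2.5.** *Let $E$ be a bounded smooth domain with boundary $\Gamma$. For large $n$, the only integrable $f$ with $0\le f\le1$ and $R_\theta f=R_\theta\mathbb 1_E$ for all $\theta\in\Theta_n$ is $\mathbb 1_E$.*

*Proof.* Choose $F\in C_c^\infty$ with $F>1$ in $E$, $F<1$ outside $\overline E$, and $\nabla F\ne0$ on $\Gamma$. Apply Lemma 2.2 with $\mathcal T$ equal to restriction to $\Gamma$. For large $n$, the function $F_n$ satisfies the same strict inequalities. Then $(\mathbb 1_E-f)(F_n-1)$ is nonnegative, and its integral is zero by (3). Hence $f=\mathbb 1_E$ almost everywhere. $\square$

## 3 Interpolation by ridge functions

A ridge function that takes a prescribed value at one point of $\Gamma$ takes it at every point of $\Gamma$ on the same line. We first solve the resulting functional equation on a short convex arc, where each line has at most two intersections. We then assemble the local solutions in layers.

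### 3.1 Resonant directions

Small divisors will occur only on arcs of conics. We exclude them for all conics at once.

Call $\alpha\in\mathbb R^4$ a *Liouville vector* if

$$\inf_{l\in\mathbb N}\ l^A\max_k\operatorname{dist}(l\alpha_k,\mathbb Z)=0\qquad\text{for every }A>0.$$

The set $\mathcal L$ of these vectors has Hausdorff dimension zero. Indeed, in a bounded region the condition $\max_k\operatorname{dist}(l\alpha_k,\mathbb Z)\le l^{-A}$ defines $O(l^4)$ cubes of side $O(l^{-A})$. Each Liouville vector satisfies it for infinitely many $l$. Hence the dimension is at most $5/A$.

Let $\mathcal Q$ be the set of functions $Y:\mathbb R\to\mathbb R^2$ such that $Y''=\lambda Y$ for some $\lambda\in\mathbb R$ and $Y(0),Y'(0)$ are linearly independent. It is parametrized by an open subset of $\mathbb R^5$. The Wronskian is constant, so $Y(t)\ne0$ for all $t$. Let $\vartheta_Y(t)$ be the direction normal to $Y(t)$.

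**Definition 3.1.** *A 6-tuple of directions is resonant if it equals*

$$\big(\vartheta_Y(0),\vartheta_Y(1),\vartheta_Y(\alpha_1),\dots,\vartheta_Y(\alpha_4)\big)$$

*for some $Y\in\mathcal Q$ and $\alpha\in\mathcal L$. A sequence of directions is admissible for $\Gamma$ if it is dense and at least one of the following holds: i) no six of its terms with distinct indices form a resonant tuple; ii) $\Gamma$ contains no arc of a nondegenerate conic.*

The resonant tuples form a smooth image of $\mathcal Q\times\mathcal L$. They have Hausdorff dimension at most five, and so are a null set in $(\mathbb R/\pi\mathbb Z)^6$. Thus a random sequence is almost surely admissible for all $\Gamma$ simultaneously. It suffices to prove Theorem 1.3 for a fixed admissible sequence.

### 3.2 The local problem on a convex arc

Let $W\subset\Gamma$ be an open arc that is the graph of a function $\gamma$ with $\gamma''>0$ in suitable orthogonal coordinates. We identify $W$ with its parameter interval. The chord joining $u,w\in W$ has slope

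$$\gamma[u,w]=\int_0^1\gamma'(tu+(1-t)w)\,dt.$$

This function is smooth and symmetric, and both of its partial derivatives are positive.

For $m\in\gamma'(W)$, define $\sigma_m(u)=w$ by $\gamma[u,w]=m$. Then $\sigma_m$ is a smooth decreasing involution, and it depends smoothly on $m$. Its domain $W_m$ is the largest open sublevel set of $u\mapsto\gamma(u)-mu$ that lies below both endpoint values on $W$. Its derivative satisfies

$$\sigma_m'(u)=-c(u,\sigma_m(u)),\qquad c(u,w)=\frac{\partial_u\gamma[u,w]}{\partial_w\gamma[u,w]}=\frac1{c(w,u)}. \tag{6}$$

We call $m\in\gamma'(W)$ *available* if it is the slope of $e_{\theta_j}^\perp$ for some $j$. The available slopes are dense. Let $\mathcal E_n$ be the span of the functions

$$h+h\circ\sigma_m,\qquad h\in C_c^\infty(W_m), \tag{7}$$

over the available slopes with $j\le n$. Thus $h\equiv-h\circ\sigma_m$ modulo $\mathcal E_n$.

**Lemma 3.2.** *For every $x\in W$ there are a neighborhood $I$ of $x$ and an integer $n$ such that $\mathcal E_n\cap C_c^\infty(I)$ has finite codimension in $C_c^\infty(I)$.*

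*Proof.* We may assume that $x=0$. There are two cases.

**Case 1:** $c(u_1,u_2)c(u_2,u_3)c(u_3,u_1)\ne1$ for some $u_1,u_2,u_3\in W$.

By reversing the triangle if necessary, we may assume that the product exceeds one. Let $K\subset W$ be a compact interval whose interior $I$ contains $0$.

Any two points of $W$ are exchanged by some $\sigma_m$. Given $u\in K$, move from $u$ to $u_1$, go around the triangle many times, and then move to $0$. By (6), this gives a composition $S$ of involutions with

$$S(u)\in I,\qquad|S'(u)|>2. \tag{8}$$

These conditions are open. They persist when the slopes are replaced by nearby available ones, and they then hold on an interval around $u$.

Cover $K$ by finitely many such intervals $U_1,\dots,U_M$, with compositions $S_1,\dots,S_M$. Choose $\chi_i\in C_c^\infty(U_i)$ with values in $[0,1]$ and sum one on $K$. Let $\epsilon_i=\pm1$ be the parity of the number of involutions in $S_i$. Define

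$$Tg=\sum_{i=1}^M\epsilon_i\,(\chi_ig)\circ S_i^{-1}.$$

The operator $T$ preserves the space $C_K^k$ of $C^k$ functions supported in $K$. For large $n$ we have

$$(\mathrm{Id}-T)\,C_K^\infty\subset\mathcal E_n. \tag{9}$$

It remains to show that the left-hand side has finite codimension in $C_K^\infty$. We use the usual quasi-compactness argument for transfer operators. Equip $C_K^k$ with the norm $\|g\|_{(k)}=\|g^{(k)}\|_\infty$. The chain rule and (8) give

$$\|Tg\|_{(k)}\le M2^{-k}\|g\|_{(k)}+C_k\|g\|_{(k-1)}.$$

Fix $k_0$ with $M2^{-k_0}\le1/2$. For $k\ge k_0$ and $t\in[0,1]$ we obtain

$$\|g\|_{(k)}\le2\|(\mathrm{Id}-tT)g\|_{(k)}+2C_k\|g\|_{(k-1)}.$$

The embedding $C_K^k\subset C_K^{k-1}$ is compact, so each $\mathrm{Id}-tT$ is semi-Fredholm. By continuity of the index, $\mathrm{Id}-T$ is Fredholm of index zero on $C_K^k$.

The kernel dimension is nonincreasing in $k$. The cokernel dimension is nondecreasing, because $C_K^{k+1}$ is dense in $C_K^k$. Since they are equal, both are constant for $k\ge k_0$. Hence the kernel consists of smooth functions, and the same finitely many functionals define the range for every $k\ge k_0$.

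If $g\in C_K^\infty$ is annihilated by these functionals, then $(\mathrm{Id}-T)h=g$ has a solution in every $C_K^k$. These solutions differ by smooth functions, so they are smooth. With (9), this settles Case 1.

**Case 2:** The product equals one for all triangles.

Then $c(u,w)=c(u,0)/c(w,0)$. Introduce a parameter $t$ by $dt=c(u,0)\,du$. By (6), every $\sigma_m$ has derivative $-1$ in this parameter. It is therefore the reflection about the point where the tangent has slope $m$.

Let $X(t)$ parametrize $W$. We have shown that $X(t+r)-X(t-r)$ is parallel to $X'(t)$. The term of order $r^3$ gives $X'''=\lambda(t)X'$. The term of order $r^5$ gives

$$0=\det(X',X^{(5)})=2\lambda'\det(X',X'').$$

Hence $\lambda$ is constant, and $W$ is an arc of an ellipse, a parabola, or a hyperbola. So the sequence satisfies i) of Definition 3.1.

Choose centers of two available reflections very close to $x$, one on each side. After an affine change of $t$, these centers are $0$ and $1$, and $W\supset[-10,10]$. Choose four further distinct available centers $\alpha_1,\dots,\alpha_4\in(0,1)$. The function $X'$ extends to an element of $\mathcal Q$. Since the six directions are not resonant, there are $c,A>0$ with

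$$\max_k|1-e^{2\pi\mathrm il\alpha_k}|\ge c|l|^{-A},\qquad l\in\mathbb Z\setminus\{0\}. \tag{10}$$

Take $n$ large enough to include these directions. Composing two reflections gives

$$h-h(\cdot+2\beta)\in\mathcal E_n\qquad\text{for }\beta\in\{1,\alpha_1,\dots,\alpha_4\} \tag{11}$$

whenever $h$ is smooth and supported in $[-4,4]$.

Let $I=(0,1)$ and $g\in C_c^\infty(I)$. The even part of $g$ belongs to $\mathcal E_n$. Let $g_1$ be the odd part, and write $Ph=\sum_{l\in\mathbb Z}h(\cdot+2l)$. The function $Pg_1$ has mean zero. Divide each of its Fourier coefficients by the largest multiplier in (10). This produces smooth 2-periodic functions $q_k$, which we may take real, such that

$$Pg_1=\sum_{k=1}^4\big(q_k-q_k(\cdot+2\alpha_k)\big).$$

Choose $\chi\in C_c^\infty(-2,2)$ with $P\chi=1$. Put $h_k=\chi q_k$ and

$$g_2=g_1-\sum_{k=1}^4\big(h_k-h_k(\cdot+2\alpha_k)\big).$$

Then $g_2$ is supported in $(-4,4)$ and $Pg_2=0$. Hence $h_0=\sum_{l\ge0}g_2(\cdot+2l)$ is supported in $[-4,4]$, and $g_2=h_0-h_0(\cdot+2)$. By (11) we conclude that $g\in\mathcal E_n$. $\square$

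### 3.3 From arcs to the whole edge set

We now interpolate on growing discs, using lines that cut off only small caps. This is dual to the layer stripping used in support theorems for the Radon transform [24].

*Proof of Theorem 1.3.* By Sard's theorem, the normal directions at points of zero curvature form a compact null set. Place the origin far from $\Gamma$, in a direction outside this set. Then for every $x\in\Gamma$, either $x/|x|$ is not normal to $\Gamma$ at $x$, or the curvature at $x$ is nonzero.

Let $\mathcal R_n=\mathcal V_n|_\Gamma$. By cutting off profiles, this space contains the restrictions of all smooth ridge functions with directions in $\Theta_n$. Put

$$\mathcal N_r=\{g\in C^\infty(\Gamma):g(y)=0\text{ whenever }|y|\le r\}.$$

We claim that for each $x\in\Gamma$ there are a neighborhood $I$, a number $\varepsilon>0$, an integer $n$, and a finite-dimensional space $\mathcal G\subset C^\infty(\Gamma)$ such that

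$$C_c^\infty(I)\subset\mathcal R_n+\mathcal N_{|x|+\varepsilon}+\mathcal G. \tag{12}$$

Write $a=|x|$ and $e_*=x/a$, and fix a short open arc $I'$ around $x$. The only point with $|y|\le a$ and $y\cdot e_*\ge a$ is $x$. By compactness there is $\varepsilon>0$ such that, for unit vectors $e$,

$$y\in\Gamma,\quad|y|\le a+\varepsilon,\quad|e-e_*|\le\varepsilon,\quad y\cdot e\ge a-\varepsilon\quad\Longrightarrow\quad y\in I'. \tag{13}$$

Choose an open arc $W$ around $x$ with closure in $I'$, and a number $\varepsilon'\in(0,\varepsilon]$, such that $y\cdot e>a-\varepsilon/2$ for $y\in W$ and $|e-e_*|\le\varepsilon'$.

Suppose that $h\in C_c^\infty(W)$ agrees on $I'$ with a smooth ridge function $v(y\cdot e)$, where $e=\pm e_{\theta_j}$ and $|e-e_*|\le\varepsilon'$. Multiply $v$ by a cutoff that is zero below $a-\varepsilon$ and one above $a-\varepsilon/2$. The agreement on $I'$ is preserved. By (13), the new ridge function vanishes on $\{y\in\Gamma\setminus I':|y|\le a+\varepsilon\}$. Therefore

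$$h\in\mathcal R_j+\mathcal N_{a+\varepsilon}. \tag{14}$$

If $e_*$ is not normal to $\Gamma$ at $x$, choose $I'$ and $\varepsilon'$ so small that $y\mapsto y\cdot e$ is a coordinate on $I'$ for all such $e$. Then every $h\in C_c^\infty(W)$ satisfies (14) with one fixed $j$, and (12) follows.

Otherwise, choose $I'$ to be a graph with $\gamma''>0$. Shrink $W$ so that its normals lie within $\varepsilon'$ of $\pm e_*$. The function $\gamma(u)-mu$ has a nondegenerate minimum. By the Morse lemma it is a constant plus the square of a coordinate, in which $\sigma_m$ is the change of sign. By Whitney's theorem [25], a smooth even function of a real variable is a smooth function of its square.

Thus each function in (7) is a smooth function of $\gamma(u)-mu$ on $W_m$. Since $W_m$ is a sublevel set, extending the profile by zero to larger values gives the same representation on $I'$. So (14) yields $\mathcal E_n\subset\mathcal R_n+\mathcal N_{a+\varepsilon}$, and (12) follows from Lemma 3.2.

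Now shrink each neighborhood in (12) so that $|y|<|x|+\varepsilon/2$ on it. Take a finite subcover $(I_i)$, with centers $x_i$ and numbers $\varepsilon_i$, and a subordinate partition of unity $(\chi_i)$. Let $n$ be the largest of the integers, let $\mathcal G$ be the sum of the finite-dimensional spaces, and let $\varepsilon_*=\min_i\varepsilon_i/2$.

If $g\in\mathcal N_r$ and $\chi_ig\ne0$, then $I_i$ contains a point of norm greater than $r$. This forces $|x_i|+\varepsilon_i>r+\varepsilon_*$. Applying (12) to each $\chi_ig$ gives

$$\mathcal N_r\subset\mathcal R_n+\mathcal N_{r+\varepsilon_*}+\mathcal G,\qquad r\ge0.$$

We have $\mathcal N_0=C^\infty(\Gamma)$ and $\mathcal N_r=\{0\}$ for large $r$. Finitely many iterations therefore show that $C^\infty(\Gamma)=\mathcal R_n+\mathcal G$.

Finally, apply Lemma 2.2 with $\mathcal T$ equal to restriction to $\Gamma$. Every smooth function on $\Gamma$ extends to $C_c^\infty(\mathbb R^2)$, so $\mathcal R_{n_0}=C^\infty(\Gamma)$. $\square$

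## 4 Failure at corners and junctions

We will show that a certificate at a vertex must have a singularity along some measured line. Such a singularity extends along the whole line, and it is incompatible with a regular edge that the line crosses.

Call a point of $\Gamma$ *transversal* if no arc through it is tangent there to any $e_\theta^\perp$ with $\theta\in\Theta$. For a vertex $x_0$, put $\ell_\theta=x_0+\mathbb Re_\theta^\perp$.

**Theorem 4.1.** *Let $f_0$ be a cartoon with a transversal vertex $x_0$. Suppose that for each $\theta\in\Theta$ the line $\ell_\theta$ either contains a transversal regular point $y_\theta$ of $\Gamma$, or meets $\Gamma$ only at $x_0$. Then for every open $U\supset\Gamma$ there is a ghost $h$, compactly supported in $U$, with*

$$\mathrm{TV}(f_0+h)<\mathrm{TV}(f_0).$$

*Proof of Theorem 1.4.* Almost surely $x_0$ is transversal for every $\Theta_n$. Apply Sard's theorem to the direction of $y-x_0$ for $y\in\Gamma\setminus\{x_0\}$. It shows that, almost surely, each $\ell_{\theta_j}$ meets $\Gamma\setminus\{x_0\}$ only at regular points and without tangency. These points are countable and depend only on $\theta_j$. By independence, the other directions are almost surely not tangent there either. Hence Theorem 4.1 applies for every $n$. $\square$

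**Remark 4.2.** The vertices of the Shepp–Logan phantom lie inside its outer ellipse. The angle between this ellipse and a ray from a vertex is a nonconstant analytic function of the ray. So for any fixed $\Theta$, including 22 equiangular directions, Theorem 4.1 applies to all but finitely many rotations of the phantom.

The proof uses the following lemma, whose proof is given at the end of the section. Let $\mu_\theta$ denote arc length on $\mathbb Re_\theta^\perp$.

**Lemma 4.3.** *Let $Z(re_\phi)=\chi(\phi)e_\phi+\psi(\phi)e_\phi^\perp$ be a measurable field with $|Z|\le1$. Suppose that $\int Z\cdot\nabla g=0$ for all ghosts $g\in C_c^\infty$. Then the following hold.*

*i) $\operatorname{div}Z=\sum_{\theta\in\Theta}c_\theta\mu_\theta$ for some constants $c_\theta$.*

*ii) On an angular interval where $\operatorname{div}Z=0$, the function $\psi$ is Lipschitz, $\chi=-\psi'$, and $\arccos\psi$ is 1-Lipschitz.*

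*iii) Suppose that $e_{\phi_0}$ is parallel to no $e_\theta^\perp$, and that $\psi(\phi_0)=1$ and $\psi(\phi_0+\pi)=-1$. Then all $c_\theta$ vanish.*

*Proof of Theorem 4.1.* Suppose that no such $h$ exists. Write $Df_0=J\nu\,\mathcal H^1|_\Gamma$, where $J$ is bounded below by a positive constant.

**Step 1: Duality.** Let $\mathcal S$ be the space of ghosts $h$ with compact support in $U$ such that

$$Dh=\nabla h\,dx+[h]\,\nu\,\mathcal H^1|_\Gamma,$$

where the jump $[h]$ is bounded. For $h\in\mathcal S$ and small $|t|$,

$$\mathrm{TV}(f_0+th)-\mathrm{TV}(f_0)=t\int_\Gamma[h]+|t|\,\|\nabla h\|_1.$$

Our assumption gives $\left|\int_\Gamma[h]\right|\le\|\nabla h\|_1$. By the Hahn–Banach theorem there is a measurable field $z$ with $|z|\le1$ such that

$$\int_\Gamma[h]+\int z\cdot\nabla h=0,\qquad h\in\mathcal S. \tag{15}$$

**Step 2: Averaging over scales.** For each of the finitely many points $y\in\{x_0\}\cup\{y_\theta\}$, consider the fields

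$$x\mapsto\frac1K\int_K^{2K}z(y+e^{-u}x)\,du.$$

Along one common sequence $K\to\infty$, they converge weak-$*$ in $L_\infty$ to fields $Z_y$. A fixed dilation changes the average by $O(1/K)$, so $Z_y$ is homogeneous of degree zero.

Translates and dilates of ghosts are ghosts. Hence (15) implies that each $Z_y$ satisfies the hypothesis of Lemma 4.3. Denote the corresponding quantities by $\psi_y$ and $c_\theta(y)$.

**Step 3: Values on the edges.** Let $F_y(\phi)=\lim_{r\downarrow0}f_0(y+re_\phi)$. This piecewise constant function jumps exactly at the directions in which arcs leave $y$. We claim that at each such direction $\phi_0$,

$$\psi_y(\phi_0)=\kappa:=\operatorname{sign}\big(F_y(\phi_0+)-F_y(\phi_0-)\big). \tag{16}$$

Take a small disc $B'$ centered at $e_{\phi_0}$ whose closure avoids the other edge rays and all lines $\mathbb Re_\theta^\perp$. For small $r$, the set $(\Gamma-y)/r$ is a single arc in $B'$. It converges in $C^1$ to the ray through $e_{\phi_0}$. Let $E_r$ be the side of this arc toward which $\nu$ points, and let $E_0$ be the limiting side.

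Choose $\varphi\in C_c^\infty$ supported very near $e_{\phi_0}$, with nonzero integral over the ray. Choose $\omega\in C_c^\infty(\mathbb R)$ with very small support and integral one. Define

$$A_\theta g(x)=\int g(x-ue_\theta^\perp)\,\omega(u)\,du,\qquad h_r=\prod_{\theta\in\Theta}(\mathrm{Id}-A_\theta)(\varphi\mathbb 1_{E_r}).$$

The operators $A_\theta$ commute and satisfy $R_\theta A_\theta=R_\theta$. So $h_r$ is a ghost supported in $B'$.

By transversality, the arc is a graph $u=a_r(t)$ in the coordinates $x=te_\theta+ue_\theta^\perp$, and $a_r\to a_0$ in $C^1$. The function $A_\theta(\varphi\mathbb 1_{E_r})$ is the integral of $\varphi(t,u')\omega(u-u')$ over a half-line with endpoint $u'=a_r(t)$. It is therefore $C^1$, and it converges in $C^1$ as $r\to0$.

Expanding the product shows that the same is true of $h_r-\varphi\mathbb 1_{E_r}$. Thus $[h_r]=\varphi$ and $\nabla h_r\to\nabla h_0$ in $L_1$. Apply (15) to $h_r((\cdot-y)/r)$, divide by $r$, and average over scales. We get

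$$\int Z_y\cdot\nabla h_0=-\int_{\rm ray}\varphi.$$

On the other hand, $\operatorname{div}Z_y=0$ in $B'$, and the limiting normal is $\kappa e_{\phi_0}^\perp$. Integration by parts in polar coordinates gives

$$\int Z_y\cdot\nabla h_0=-\kappa\,\psi_y(\phi_0)\int_{\rm ray}\varphi.$$

This proves (16).

**Step 4: Propagation along lines.** At a regular point, $F_y$ has two antipodal jumps of opposite signs. By (16) and Lemma 4.3 iii), we have $c_\theta(y_\theta)=0$.

Fix $\theta$ for which $y_\theta$ exists, and put

$$g=\prod_{\theta'\in\Theta\setminus\{\theta\}}(e_{\theta'}^\perp\cdot\nabla)\varphi,\qquad\varphi\in C_c^\infty.$$

Then $R_{\theta'}g=0$ for $\theta'\ne\theta$. Also $R_\theta g$ is a nonzero multiple of $(R_\theta\varphi)^{(|\Theta|-1)}$, so we can choose $\varphi$ with $R_\theta g(0)\ne0$. Since $x_0-y_\theta$ is parallel to $e_\theta^\perp$, the function

$$g\big((x-x_0)/r\big)-g\big((x-y_\theta)/r\big)$$

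is a smooth ghost. Applying (15) and averaging gives $\int Z_{x_0}\cdot\nabla g=\int Z_{y_\theta}\cdot\nabla g$. By Lemma 4.3 i), this means $c_\theta(x_0)=c_\theta(y_\theta)=0$.

**Step 5: Contradiction at the vertex.** Consider two jumps of $F_{x_0}$ with opposite signs. By (16) and Lemma 4.3 ii), any angular interval that joins them and on which $\operatorname{div}Z_{x_0}=0$ has length at least $\pi$.

Suppose first that all $c_\theta(x_0)$ vanish. The jumps sum to zero, so both signs occur. Every two jumps of opposite signs must then be antipodal. So there are exactly two jumps, and they are antipodal. This is impossible at a vertex.

Otherwise, consider the lines $\ell_\theta$ with $c_\theta(x_0)\ne0$. By Step 4 they meet $\Gamma$ only at $x_0$. Since $f_0$ has compact support, it vanishes on them away from $x_0$. Their directions cut the circle into open intervals of length at most $\pi$, and $F_{x_0}$ vanishes near all the endpoints. One of these intervals contains a jump, and hence jumps of both signs. Their distance is less than $\pi$, which is again a contradiction. $\square$

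*Proof of Lemma 4.3.* The distribution $\eta=\operatorname{div}Z$ is homogeneous of degree $-1$. Away from the origin,

$$\eta=(\chi+\psi')/r. \tag{17}$$

For every $\varphi\in C_c^\infty$, the function $\prod_\theta(e_\theta^\perp\cdot\nabla)\varphi$ is a ghost. Hence $\prod_\theta(\xi\cdot e_\theta^\perp)\,\hat\eta=0$.

This polynomial has simple zeros away from the origin, and $\hat\eta$ is homogeneous of degree $-1$. Therefore $\hat\eta$ is a linear combination of the arc length measures on the rays $\pm\mathbb R_+e_\theta$. No additional term can be supported at the origin, since derivatives of the Dirac mass have degree at most $-2$. Inverting the transform gives

$$\eta=\sum_{\theta\in\Theta}\Big(c_\theta\mu_\theta+c_\theta'\,\mathrm{p.v.}\frac1{x\cdot e_\theta}\Big).$$

If some $c'_\theta\ne0$, then (17) and the boundedness of $\chi$ force $\psi$ to be logarithmically unbounded. This proves i).

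For ii), (17) gives $\chi=-\psi'$. Hence $\psi'^2\le1-\psi^2$, and the assertions follow.

For iii), note that $\eta$ is even by i). So the field $\tilde Z(x)=(Z(x)+Z(-x))/2$ is divergence free on the whole plane. Its angular component is

$$\tilde\psi(\phi)=\big(\psi(\phi)-\psi(\phi+\pi)\big)/2,$$

which equals $1$ at $\phi_0$ and $-1$ at $\phi_0+\pi$. Since $\arccos\tilde\psi$ is 1-Lipschitz, we must have $\tilde\psi(\phi)=\cos(\phi-\phi_0)$. Hence $|\tilde Z|^2=\tilde\psi^2+\tilde\psi'^2=1$.

By strict convexity of the disc, $Z=\tilde Z$ almost everywhere. Therefore $\operatorname{div}Z=0$. $\square$

## 5 Null space property on the total variation sparsity model

By Section 4, exact recovery cannot hold on all of $BV$. Approximate recovery does hold, as a consequence of Lemma 2.1 and the improved Sobolev inequality of Cohen, DeVore, Petrushev, and Xu [8]. We use the form given by Ledoux [17]. With $P_t$ denoting the heat semigroup, it reads

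$$\|h\|_2^2\le C\,\mathrm{TV}(h)\,\sup_{t>0}t^{1/2}\|P_th\|_\infty,\qquad h\in BV. \tag{18}$$

*Proof of Theorem 1.5.* Write $\delta=\delta(\Theta)$, and let $h$ be a ghost. Let $G$ be the heat kernel at time one. Apply Lemma 2.1 to the components of $F=\nabla G$. Since $h$ is orthogonal to $\operatorname{div}F_\Theta$,

$$|\Delta P_1h(0)|=\Big|\int h\operatorname{div}(F-F_\Theta)\Big|\le\|F-F_\Theta\|_\infty\,\mathrm{TV}(h)\le C\delta\,\mathrm{TV}(h).$$

The set of ghosts is invariant under translations and dilations, so

$$\|\Delta P_th\|_\infty\le C\delta\,t^{-3/2}\,\mathrm{TV}(h),\qquad t>0.$$

From $P_th=-\int_t^\infty\Delta P_uh\,du$ we obtain $t^{1/2}\|P_th\|_\infty\le C\delta\,\mathrm{TV}(h)$. The upper bound now follows from (18).

For the lower bound, rotate so that $\Theta$ avoids $(-\delta/2,\delta/2)$. Fix a nonzero real Schwartz function $g$ such that $\hat g$ is supported in $\{1\le|\xi_1|\le2,\ |\xi_2|\le1/4\}$. Put $h(x)=g(x_1,\delta x_2)$.

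The support of $\hat h$ lies within angle $\delta/4$ of the first axis, so $h$ is a ghost. Moreover, $\|h\|_2=\delta^{-1/2}\|g\|_2$ and $\mathrm{TV}(h)\le C\delta^{-1}$. The ratio is therefore at least $c\sqrt\delta$. $\square$
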